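\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,parskip}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Nset}{\mathcal{N}}
\newcommand{\dCT}{d_\alpha^{\mathrm{CT}}}
\newcommand{\dRF}{d_\alpha^{\mathrm{RF}}}
\newcommand{\mh}{\widehat m}

\title{\bf A Short Proof of the Reference-Family Representation
for Structure-Adaptive Closed Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Structure-adaptive closed testing gives simultaneous lower confidence bounds
on the number of watermarked tokens in any part of a document. The main
theorem of He, Zhao, Sun and Xia (2026) shows that these bounds, defined as a
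minimum over exponentially many nonrejected sets, equal an explicit maximum
over one nested reference family. We give a short, self-contained proof of
this theorem, for the same family and with no added hypothesis. We write the
local tests in terms of null quantiles, which are monotone in the size of the
tested set. The size of a minimizing set then need not be determined. One pass
through the ranked positions, deleting positive scores under two budgets,
produces such a set, and one counting identity verifies it. The argument
applies to every monotone sign scan with exact cutoffs.
\end{abstract}

\noindent{\it Keywords:} Closed testing; exact shortcut; reference family;
sign scan; text watermarking.

\section{Introduction}\label{sec:introduction}

A watermark lets a verifier find evidence that a language model produced a
piece of text \citep{kirchenbauer2023}. When a document mixes human and
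generated writing, a reader may want to know how many tokens of a passage
carry the watermark, and may pick the passage after seeing the evidence.
\citet{he2026} answer this question with structure-adaptive closed testing
(SACT). Each token receives a signed score, each set of tokens is tested by
scanning its signs in order of score magnitude, and closed testing turns these
tests into bounds that hold for all selections at once.

Coverage follows from the usual closed-testing argument. The substantial
result is their Theorem~3, by which a single nested family of sets reproduces
the closed-testing bound for every selection. Its proof, the only one we know
of, has two lemmas and four steps \citep[Appendix~A.1]{he2026}. Three of the
steps serve to exhibit a nonrejected set that attains the bound. Two features
of the problem account for this work.

First, the cutoff $c_r$ for a set of size $r$ can decrease as $r$ grows. A
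scan value below one cutoff may therefore be rejected at a larger size.
\citet{he2026} build their set to have exactly the size $\mh$ at which the
reference family is computed.

Second, a set of this exact size must also have a large overlap with the
selection. They introduce an auxiliary set function, evaluate it on the
positive positions by contradicting the maximality of $\mh$, fill the set in
two stages, derive and bound its prefix counts, and finally convert the
auxiliary function back into the reference-family bound.

We remove the first difficulty, and the second disappears with it. The same
tests can be written with the largest \emph{nonrejected} scan value in place
of the smallest rejected one, and this value is nondecreasing in $r$. It is
then enough to find a set of size \emph{at least} $\mh$. Both the size and the
overlap requirements become upper limits on the number of deleted positions,
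and we simply delete positive scores as early as these limits allow.

\subsection{Contributions}

The paper makes two contributions.

\begin{enumerate}
\item \emph{A short proof of the representation.} We prove Theorem~3 of
\citet{he2026} in full, using no outside result. The counting identity in
Equation~\eqref{eq:count} replaces Steps~2--4 of their proof. There is no
auxiliary set function, no argument by contradiction, and no separate
monotonicity lemma for the reference bounds.

\item \emph{One argument for all monotone scans.} The proof also covers the
Barber--Cand\`es and power-divergence scans. For the latter, \citet{he2026}
state the representation under a monotonicity condition on the reference
bounds. With exact cutoffs, this condition need not be assumed.
\end{enumerate}

\subsection{Related work}

\paragraph*{The original proof.}
The procedure, the reference family, and both theorems below are due to
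\citet{he2026}. We keep three ingredients of their proof: the quadratic
calculation in their Lemma~1, the three-block sign sequence in their Lemma~2,
and the counting argument in their Step~1. The first two make up our
Lemma~\ref{lem:boundary}, and the third is our Step~1. What is new is the use
of quantiles to free the size of the minimizing set, together with the
resulting construction in our Step~2.

\paragraph*{Exact shortcuts for closed testing.}
Closed testing \citep{marcus1976} yields simultaneous true-discovery bounds
\citep{genovese2006,goeman2011}. The idea of summarizing the closure by the
size of its largest nonrejected set goes back to \citet{hommel1988}. It gives
exact formulas for Simes tests \citep{goeman2019} and for Simes-like tests
whose critical values are monotone in the set size \citep{goeman2021}; see
also \citet[Section~4]{perier2026}. These results concern tests on ordered
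$p$-values, and they are the model for our use of monotone thresholds.
Monotonicity of the quantiles of a maximum is a standard tool in step-down
testing \citep{romano2005}. Testing one least favorable set in place of many
is also a familiar device \citep{goeman2011,dobriban2020}.

\paragraph*{Reference families and signed scores.}
\citet[Proposition~2.5]{blanchard2020} show that interpolation extracts all
the information in a nested reference family, and \citet{tran2026} treat more
general families. Our Step~2 is a construction of this kind that also keeps
the set large enough to pass its own local test. For knockoff signs
\citep{barber2015}, \citet{li2024} identify an interpolated bound with a
closed-testing bound when the thresholds are shared by all set sizes.

Section~\ref{sec:framework} defines the two bounds, and
Section~\ref{sec:example} illustrates the construction on a small example.
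Section~\ref{sec:theory} states the results, and Section~\ref{sec:conclusion}
concludes. The complete proof of the representation is in
Appendix~\ref{app:main}.

\section{Sign-Scan Closed Testing: Target and Framework}\label{sec:framework}

This section recalls the setting of \citet{he2026}.
Section~\ref{subsec:target} introduces the scores,
Section~\ref{subsec:closed} the closed-testing bound, and
Section~\ref{subsec:family} the reference family.

\subsection{Scores and signal counts}\label{subsec:target}

Let $[n]=\{1,\ldots,n\}$ index the testable token positions, and write
$(x)_+=\max\{x,0\}$. Position $j$ has a nonzero score $X_j$ with sign
$\varepsilon_j$, and we call the position positive or negative accordingly.
Let $\Nset\subseteq[n]$ be the set of positions without a watermark signal.
For a selection $R\subseteq[n]$, the target is the signal count
$|R\setminus\Nset|$. Dividing by $|R|$ gives the watermark proportion.

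The following symmetry, which is part of Property~1 of \citet{he2026}, is
needed only for coverage. The representation itself is deterministic.

\begin{assumption}[Fair null signs]\label{ass:signs}
Given $\Nset$ and $|X_1|,\ldots,|X_n|$, the signs $\varepsilon_j$,
$j\in\Nset$, are independent and uniform on $\{-1,1\}$.
\end{assumption}

From now on, we label the positions in order of decreasing $|X_j|$. Any ties
are broken once, by a rule that ignores the signs.

\subsection{Local tests and the closed-testing bound}\label{subsec:closed}

Fix $0<\alpha<1/2$, and let $e_1,e_2,\ldots$ be independent fair signs. The
scan of a nonempty set $I=\{i_1<\cdots<i_r\}$ and its null counterpart are
\[
  T_I=\max_{1\le j\le r}
      \frac{\varepsilon_{i_1}+\cdots+\varepsilon_{i_j}}{\sqrt j},
  \qquad
  T_r^0=\max_{1\le j\le r}\frac{e_1+\cdots+e_j}{\sqrt j}.
\]
The exact cutoff is
\begin{equation}\label{eq:cutoff}
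  c_r=\min\{c\in\operatorname{supp}(T_r^0):\Pr(T_r^0\ge c)\le\alpha\},
\end{equation}
where $\min\varnothing=+\infty$. Put $c_0=+\infty$ and
$T_\varnothing=-\infty$. A set $I$ is \emph{nonrejected} if $T_I<c_{|I|}$, and
the closed-testing bound is
\begin{equation}\label{eq:ct}
  \dCT(R)=\min\{|R\setminus I|:I\subseteq[n]\text{ is nonrejected}\}.
\end{equation}

\subsection{The reference-family bound}\label{subsec:family}

For $0\le k\le n$, let $S_k$ be the set of positive positions in $[k]$, and
put $P_k=|S_k|$ and $Q_k=k-P_k$. For integers $r,q\ge0$, let $G_r(q)=r$ if
$c_r=+\infty$, and otherwise let
\begin{equation}\label{eq:G}
  G_r(q)=\min\left\{r,\
    \left\lceil\frac{r+c_r\sqrt r}{2}\right\rceil-1,\
    \left\lceil q+\frac{c_r^2}{2}
      +c_r\sqrt{2q+\frac{c_r^2}{4}}\right\rceil-1\right\}.
\end{equation}
Define $\ell_k(r)=(P_k-G_r(Q_k))_+$ and
\begin{equation}\label{eq:mhat}
  \mh=\max\bigl\{r\in\{0,\ldots,n\}:
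      \ell_k(r)\le n-r\text{ for all }0\le k\le n\bigr\}.
\end{equation}
The maximum exists because $r=0$ qualifies. The reference family consists of
the pairs $(S_k,\ell_k)$ with $\ell_k=\ell_k(\mh)$, and its interpolated bound
is
\begin{equation}\label{eq:rf}
  \dRF(R)=\max_{0\le k\le n}\bigl(\ell_k-|S_k\setminus R|\bigr)_+.
\end{equation}

\section{Application to an Eight-Token Sequence}\label{sec:example}

We illustrate the two ideas of the proof with $\alpha=0.06$ and the ranked
signs $(+,+,+,+,+,+,-,+)$. The proof does not rely on this section.

\paragraph*{Cutoffs and quantiles.}
The cutoffs are infinite for $r\le4$, equal to $\sqrt5$ for $r=5,6,7$, and
equal to $\sqrt{4.5}$ for $r=8$. The last decrease occurs only because
$6/\sqrt8$ first becomes a possible scan value at length eight. The largest
nonrejected scan values do not decrease: for $r=1,\ldots,8$ they are
$1,\sqrt2,\sqrt3,2,2,2,2,2$.

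\paragraph*{Deletion under two budgets.}
Here $\mh=6$, and the selection $R=\{1,2,3,4,6\}$ has $b=\dRF(R)=1$. We pass
through the positive positions in order and delete each one if we can,
allowing $b=1$ deletion in $R$ and $n-\mh=2$ deletions in total. Deleting
position~1 exhausts the first budget, and deleting position~5 exhausts the
second. Table~\ref{tab:example} shows that the deleted set $D=\{1,5\}$ meets
every reference bound. The remaining signs $(+,+,+,+,-,+)$ have scan value
$2<c_6$, so they form a nonrejected set that omits only one position of $R$.

\begin{table}[htbp]
\centering
\begin{tabular}{lcccccccc}
\toprule
$k$                  & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
\midrule
$P_k$                & 1 & 2 & 3 & 4 & 5 & 6 & 6 & 7\\
$|S_k\setminus R|+b$ & 1 & 1 & 1 & 1 & 2 & 2 & 2 & 3\\
$n-\mh$              & 2 & 2 & 2 & 2 & 2 & 2 & 2 & 2\\
\midrule
$|D\cap S_k|$        & 1 & 1 & 1 & 1 & 2 & 2 & 2 & 2\\
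$\ell_k$             & 0 & 0 & 0 & 0 & 1 & 2 & 1 & 2\\
\bottomrule
\end{tabular}
\caption{Deletion counts in the example. At each rank, $|D\cap S_k|$ is the
minimum of the three entries above it, each of which is at least $\ell_k$.}
\label{tab:example}
\end{table}

\section{Theoretical Results}\label{sec:theory}

We first record the coverage guarantee with its standard proof, and then state
the representation.

\subsection{Simultaneous coverage}

\begin{theorem}[Coverage; {\citealp[Theorem~2]{he2026}}]\label{thm:coverage}
Under Assumption~\ref{ass:signs},
\[
  \Pr\bigl\{\dCT(R)\le|R\setminus\Nset|
     \text{ for all }R\subseteq[n]\bigr\}\ge1-\alpha.
\]
\end{theorem}

We repeat the reasoning of \citet{genovese2006} and \citet{goeman2011}.
Condition on $\Nset$ and the magnitudes. If $\Nset$ is empty, it is
nonrejected. Otherwise $T_{\Nset}$ has the law of $T^0_{|\Nset|}$, so $\Nset$
is nonrejected with probability at least $1-\alpha$. Whenever this happens,
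the choice $I=\Nset$ in Equation~\eqref{eq:ct} gives the inequality for
all~$R$.

\subsection{Exactness of the reference family}

\begin{theorem}[Representation; {\citealp[Theorem~3]{he2026}}]\label{thm:main}
For every $0<\alpha<1/2$, every vector of nonzero scores, and every
$R\subseteq[n]$,
\[
  \dRF(R)=\dCT(R).
\]
\end{theorem}

The hard direction requires a nonrejected set that omits at most $b=\dRF(R)$
positions of $R$. The deletion rule of Section~\ref{sec:example} removes
exactly
\[
  \min\{P_k,\ |S_k\setminus R|+b,\ n-\mh\}
\]
positions from $S_k$. The three terms are at least $\ell_k$ by the definitions
of $\ell_k$, $b$, and $\mh$, respectively. The scan of the remaining set is
therefore at most the null quantile for size $\mh$, and the quantile for its
own size is no smaller. Appendix~\ref{app:main} gives the full proof, and
Appendix~\ref{app:extension} carries it over to other scans.

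\section{Conclusion}\label{sec:conclusion}

We proved that the SACT reference family recovers the closed-testing bounds by
deleting positive scores under two budgets. Monotone null quantiles make it
unnecessary to know the size of the remaining set. The square-root form of the
scan matters only for the closed expression in Equation~\eqref{eq:G}. The rest
of the argument uses only that positive signs raise the statistic and negative
signs lower it.

\clearpage
\appendix
\numberwithin{equation}{section}

\section{Proofs}\label{app:proofs}

Appendix~\ref{app:main} proves Theorem~\ref{thm:main} from the definitions in
Section~\ref{sec:framework}. Appendix~\ref{app:extension} treats general
monotone scans.

\subsection{The representation for the sign scan}\label{app:main}

For integers $v,u\ge0$, put $z(v,u)=(v-u)_+/\sqrt{v+u}$, with $z(0,0)=0$. This
function is nondecreasing in $v$ and nonincreasing in $u$. Given
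$I\subseteq[n]$, let $v_k$ and $u_k$ count the positive and negative positions
in $I\cap[k]$. Then $(T_I)_+=\max_k z(v_k,u_k)$. Since
$|S_k\setminus I|=P_k-v_k\ge0$, we also have
\begin{equation}\label{eq:complement}
  |S_k\setminus I|\ge\ell_k(r)\iff v_k\le G_r(Q_k).
\end{equation}

\paragraph*{Quantile form of the tests.}
Let $t_0=0$ and $t_r=\max\{t:\Pr(T_r^0\ge t)>\alpha\}$ for $r\ge1$, so that
$t_r<c_r$. Because $t_1=1$ and $T_r^0\le T_{r+1}^0$, we have
$0=t_0\le t_1\le t_2\le\cdots$. If $x$ is the scan value of some sequence of
$r$ signs, then $x<c_r$ and $x\le t_r$ are equivalent, as both say that
$\Pr(T_r^0\ge x)>\alpha$. In particular,
\begin{equation}\label{eq:accept}
  I\text{ is nonrejected}\iff z(v_k,u_k)\le t_{|I|}\text{ for all }k.
\end{equation}

\begin{lemma}[Meaning of the boundary]\label{lem:boundary}
For integers $r,q,v\ge0$, we have $v\le G_r(q)$ if and only if $z(v,u)\le t_r$
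for some integer $u$ with $0\le u\le\min\{q,r-v\}$.
\end{lemma}

\begin{proof}
Both statements fail if $v>r$. Let $v\le r$. As $z$ is nonincreasing in $u$,
it suffices to take $u=\min\{q,r-v\}$ and show that
\begin{equation}\label{eq:chain}
  v\le G_r(q)\iff z(v,u)<c_r\iff z(v,u)\le t_r.
\end{equation}
The first equivalence is trivial if $c_r=+\infty$. Otherwise
$0<c_r<\infty$, and $z(v,u)<c_r$ means that both $z(v,r-v)<c_r$ and
$z(v,q)<c_r$. Solving these for $v$ gives
\[
  v<\frac{r+c_r\sqrt r}{2}
  \qquad\text{and}\qquad
  v<q+\frac{c_r^2}{2}+c_r\sqrt{2q+\frac{c_r^2}{4}},
\]
the last bound being the larger root of $(x-q)^2=c_r^2(x+q)$. For an integer
$v\le r$, this is the condition $v\le G_r(q)$.

The second equivalence is trivial if $z(v,u)=0$. Otherwise it holds because
$z(v,u)$ is the scan value of a sequence of $r$ signs, namely $u$ minus signs,
$v$ plus signs, and $r-u-v$ minus signs, in that order.
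\end{proof}

\paragraph*{Equality of the two bounds.}
The first step below uses the maximality of $\mh$. The second uses only that
$\mh$ satisfies the constraint in Equation~\eqref{eq:mhat}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $R$ and write $b=\dRF(R)$.

\textit{Step 1: Each nonrejected set omits at least $b$ positions of $R$.}
Let $I$ be nonrejected and let $r\ge|I|$. For every $k$, we have
$u_k\le\min\{Q_k,r-v_k\}$ and $z(v_k,u_k)\le t_{|I|}\le t_r$.
Lemma~\ref{lem:boundary} and Equation~\eqref{eq:complement} give
$\ell_k(r)\le|S_k\setminus I|$. For $r=|I|$, the right side is at most $n-r$,
so $|I|\le\mh$. We may therefore take $r=\mh$ and obtain
\[
  \ell_k\le|S_k\setminus I|\le|S_k\setminus R|+|R\setminus I|
  \qquad\text{for all }k.
\]
Hence $b\le|R\setminus I|$.

\textit{Step 2: Some nonrejected set omits at most $b$ positions of $R$.}
Let $E$ consist of $S_n\setminus R$ and the first $b$ elements of $S_n\cap R$,
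and let $D$ consist of the first $n-\mh$ elements of $E$. In either case, take
all the elements if there are too few. Then
$|E\cap S_k|=|S_k\setminus R|+\min\{|S_k\cap R|,b\}$. Since $E\cap S_k$ is an
initial segment of $E$,
\begin{equation}\label{eq:count}
  |D\cap S_k|=\min\{P_k,\ |S_k\setminus R|+b,\ n-\mh\}\ \ge\ \ell_k.
\end{equation}
Indeed, the three terms are at least $\ell_k$ by $G_{\mh}\ge0$,
Equation~\eqref{eq:rf}, and Equation~\eqref{eq:mhat}, respectively.

The set $I=[n]\setminus D$ has $|R\setminus I|\le b$, $|I|\ge\mh$, and
$u_k=Q_k$. Equations~\eqref{eq:count} and~\eqref{eq:complement} give
$v_k\le G_{\mh}(Q_k)$. By Lemma~\ref{lem:boundary} and the monotonicity of $z$
in $u$,
\[
  z(v_k,Q_k)\le t_{\mh}\le t_{|I|}\qquad\text{for all }k.
\]
Thus $I$ is nonrejected by Equation~\eqref{eq:accept}.
\end{proof}

\subsection{Extension to monotone scans}\label{app:extension}

Now let $z$ be any nonnegative function on pairs of nonnegative integers that
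is nondecreasing in $v$, nonincreasing in $u$, and zero at $(0,0)$. Put
$T_I=\max_k z(v_k,u_k)$, and let $T_r^0$ be the same statistic for
$e_1,\ldots,e_r$. Use the exact cutoffs in Equation~\eqref{eq:cutoff}, and
replace Equation~\eqref{eq:G} by
\[
  G_r(q)=\max\bigl\{v\in\{0,\ldots,r\}:z(v,\min\{q,r-v\})<c_r\bigr\}.
\]
All other definitions are unchanged.

\begin{proposition}[Representation for monotone scans]\label{prop:general}
For every such $z$, every $0<\alpha<1$, and every $R\subseteq[n]$, we have
$\dRF(R)=\dCT(R)$.
\end{proposition}

\begin{proof}
Since $0\le T_r^0\le T_{r+1}^0$, the quantiles are again nondecreasing and
satisfy $0\le t_r<c_r$. In particular, $v=0$ qualifies in the definition of
$G_r(q)$. The first equivalence in Equation~\eqref{eq:chain} now holds because
$z(v,\min\{q,r-v\})$ is nondecreasing in $v$. The rest of
Appendix~\ref{app:main} applies as written.
\end{proof}

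The choice $z(v,u)=v/(1+u)$ gives the representation for the Barber--Cand\`es
scan \citep[Appendix~A.2.2]{he2026}. The power-divergence scan of index $s>0$
has $z(v,u)=(v+u)f_s(x)$ with $x=v/(v+u)$, where $f_s=0$ on $[0,1/2]$ and
\[
  f_s(x)=\frac{2^{s-1}\{x^s+(1-x)^s\}-1}{s(s-1)},\qquad 1/2\le x\le1,
\]
read as a limit at $s=1$. Both $f_s$ and $f_s'$ vanish at $1/2$, and $f_s''>0$
on $(1/2,1)$. So $f_s$ is nonnegative, nondecreasing, and convex with
$f_s(0)=0$, and $f_s(x)/x$ is nondecreasing as well. It follows that
$z=(v+u)f_s(x)$ is nondecreasing in $v$. For $v>0$, writing $z=v\,f_s(x)/x$
shows that it is nonincreasing in $u$, and $z(0,u)=0$ for all $u$.
Proposition~\ref{prop:general} therefore applies to every $s>0$, without the
condition on $\ell_k(r)$ imposed by \citet[Appendix~A.2.1]{he2026}.

\end{document}
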